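# A Short Proof of Strong Duality for Optimistic Exploration in Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille and Lazaric (2020) reduce optimistic exploration in the linear quadratic regulator (LQR) to an extended LQR with one indefinite quadratic constraint. Their central result is that this problem has no duality gap on the domain of its Riccati equation, and can be solved to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ Riccati equations. We give an elementary proof. We follow the Riccati solution as the multiplier grows. If it degenerates before the constraint is met, we move the gain along one ray. This replaces the frequency-domain analysis, the split of the degenerate case and the perturbed auxiliary system of the original argument. It also shows that a linear policy attains the optimum. Finally, we give a separate short proof of the accompanying $\widetilde O(\sqrt T)$ regret bound.

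## 1. Introduction

An optimistic learner plays the best controller of the most favorable model compatible with its data. In the LQR, finding that model is a non-convex problem, so the $\widetilde O(\sqrt T)$ guarantee of Abbasi-Yadkori and Szepesvári (2011) does not come with an efficient implementation.

**Tractable optimism.** Cohen et al. (2019) use a semidefinite relaxation, and Bartos et al. (2026) subtract an exploration bonus from the cost. We are concerned with the approach of Abeille and Lazaric (2020), henceforth AL, who treat the model error as an extra control and constrain its average energy. Their main theorem is strong duality for this problem (their Thm. 2, in general form Thm. 4), together with its algorithmic version (their Thm. 3).

The difficulty is that the Riccati equation may degenerate before any multiplier yields a feasible controller. AL locate the degeneracy with Popov functions (Molinari, 1975) and then distinguish two cases. If a flat direction of the Lagrangian leaves the closed loop unchanged, they apply a rank-one correction to the gain. Otherwise, they perturb the cost and analyze a second constrained problem through determinant estimates.

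**Duality under quadratic constraints.** Zero duality gaps for non-convex LQ problems can be obtained from hidden convexity (Yakubovich, 1992; see also the covariance formulation of Gattami, 2014). This does not by itself give a controller computable from Riccati equations, a distinction stressed in finite horizon by Liang (2026). For risk constraints, where the Riccati equation does not degenerate, one can take the smallest multiplier with a feasible minimizer (Tsiamis et al., 2020; Talebi and Li, 2025). In trust-region methods, the degenerate "hard case" is resolved by stepping along an almost null eigenvector (Moré and Sorensen, 1983).

In this paper, we combine the last two ideas. From AL we keep the dichotomy on the multiplier, the rank-one correction, and the observation that infeasible Lagrangian minimizers have bounded cost. The new step is Lem. 3: the correction works *even when it changes the closed loop*, because the cost stays bounded as long as the constraint is violated. This one lemma handles the degenerate case in both the duality theorem and the algorithm. No result of AL is used in the proofs.

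## 2. Preliminaries

**The extended LQR.** Let $n,d\ge1$. We are given an estimate $\hat\theta^\top=(A,B)$, a matrix $V\succ0$ and a radius $\beta>0$. The state is $x\in\mathbb R^n$, the control is $u\in\mathbb R^d$, and $w\in\mathbb R^n$ is an additional control. Write $z=(x,u)$, $v=(u,w)$, $\zeta=(x,u,w)$ and $\widetilde B=(B,I)$. The dynamics are
$$x_{s+1}=y_s+\xi_{s+1},\qquad y=Ax+\widetilde Bv=\hat\theta^\top z+w,\qquad x_0=0,$$
where $(\xi_s)$ is a martingale difference sequence with conditional covariance $I$. Unmarked matrix norms are operator norms.

**Assumption 1.** The cost matrix $C_\dagger$ is symmetric, and $\zeta^\top C_\dagger\zeta\ge c\|z\|^2$ for some $c>0$ and all $\zeta$.

This covers $C_\dagger=\operatorname{diag}(Q,R,0)$ with $Q,R\succ0$, as well as the larger class in Thm. 4 of AL. Let $C_g=\operatorname{diag}(-\beta^2V^{-1},I_n)$, and for a policy $\pi$ set
$$\mathcal J(\pi)=\limsup_{S\to\infty}\frac1S\sum_{s<S}\mathbb E\,\zeta_s^\top C_\dagger\zeta_s,\qquad g(\pi)=\limsup_{S\to\infty}\frac1S\sum_{s<S}\mathbb E\,\zeta_s^\top C_g\zeta_s .$$
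We allow all non-anticipative policies with $\mathcal J(\pi)<\infty$. The primal value, the Lagrangian and the dual function are
$$\mathcal J_*=\inf_{g(\pi)\le0}\mathcal J(\pi),\qquad \mathcal L(\pi;\mu)=\mathcal J(\pi)+\mu g(\pi),\qquad \mathcal D(\mu)=\inf_\pi\mathcal L(\pi;\mu).$$
Weak duality, $\mathcal D(\mu)\le\mathcal J_*$ for $\mu\ge0$, is immediate.

**Linear policies.** A gain $K$, that is, the policy $v=Kx$, is *stable* if $F_K=A+\widetilde BK$ has spectral radius below one. Its steady-state covariance then solves $\Sigma_K=F_K\Sigma_KF_K^\top+I$, and $\mathbb E_K$ denotes steady-state expectation. Stable gains form an open set on which $\mathcal J$ and $g$ are smooth. Put
$$L_K=\begin{pmatrix}I\\K\end{pmatrix},\qquad C_\mu=C_\dagger+\mu C_g=\begin{pmatrix}Q_\mu&N_\mu^\top\\N_\mu&R_\mu\end{pmatrix}.$$
To a stable $K$ and a multiplier $\mu$ we associate three matrices, smooth in $(K,\mu)$:
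$$P=F_K^\top PF_K+L_K^\top C_\mu L_K,\qquad D=R_\mu+\widetilde B^\top P\widetilde B,\qquad E=N_\mu+\widetilde B^\top PA+DK.$$
Then $\mathcal L(K;\mu)=\operatorname{Tr}P$. Expanding in $v$ around $Kx$ gives, for all $x,v$,
$$\zeta^\top C_\mu\zeta+y^\top Py-x^\top Px=2(v-Kx)^\top Ex+(v-Kx)^\top D(v-Kx).\tag{1}$$
Let $K'=K+\Delta$ be stable, with cost matrix $P'$. Taking $v=K'x$ in (1) yields the familiar cost-difference formulas (see, e.g., Fazel et al., 2018):
$$P'-P=F_{K'}^\top(P'-P)F_{K'}+\Delta^\top E+E^\top\Delta+\Delta^\top D\Delta,\tag{2}$$
$$\mathcal L(K';\mu)-\mathcal L(K;\mu)=\operatorname{Tr}\big[\Sigma_{K'}(2\Delta^\top E+\Delta^\top D\Delta)\big].\tag{3}$$

We call a stable $K$ *stationary* for $\mu$ if $E=0$. We call $\mu\ge0$ *regular* if it has a stationary gain with $D\succ0$, and then write $K_\mu,P_\mu,D_\mu$. Equivalently, the Riccati equation
$$P=Q_\mu+A^\top PA-(N_\mu+\widetilde B^\top PA)^\top D^{-1}(N_\mu+\widetilde B^\top PA)$$
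has a stabilizing solution with $D\succ0$. Finally, set
$$a=\frac{1+(1+\|\hat\theta\|)^2}{c},\qquad \mu_{\max}=\frac{\|C_\dagger\|\,\|V\|}{\beta^2},\qquad \mathcal K_+=\{K\text{ stable}:g(K)>0\}.$$

## 3. Strong Duality via Continuation

The main theorem is the following. It is proved, together with its three lemmas, in App. A.

**Theorem 1.** *Under Asm. 1, there is a smallest non-regular multiplier $\tilde\mu$, it lies in $(0,\mu_{\max}]$, and on $\mathcal M=[0,\tilde\mu)$,*
$$\mathcal J_*=\sup_{\mu\in\mathcal M}\min_\pi\mathcal L(\pi;\mu)=\sup_{\mu\in\mathcal M}\operatorname{Tr}P_\mu .$$
*Moreover, there are $\mu_*\in[0,\tilde\mu]$ and a stable gain $K^\circ$ such that*
$$g(K^\circ)\le0,\qquad \mu_*g(K^\circ)=0,\qquad \mathcal J(K^\circ)=\mathcal J_*=\min_{K\text{ stable}}\mathcal L(K;\mu_*).\tag{4}$$

The interval $\mathcal M$ is the Riccati domain of AL. The gain $K^\circ$ serves as their $\epsilon$-optimal linear policy for every $\epsilon$ at once.

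### 3.1 Following the Riccati Solution

The first lemma is a version of the standard coercivity of the LQR cost (e.g., Bu et al., 2019).

**Lemma 1.** *Every stable $K$ satisfies $\operatorname{Tr}\Sigma_K+\|K\|_F^2\le\mathbb E_K\|\zeta\|^2\le a\mathcal J(K)$. Each set $\{K\text{ stable}:\mathcal J(K)\le b\}$ is compact.*

The second lets us start at $\mu=0$ and increase the multiplier.

**Lemma 2.**
1. *If $\mu$ is regular, then $K_\mu$ is unique and $\mathcal D(\mu)=\mathcal L(K_\mu;\mu)=\operatorname{Tr}P_\mu$.*
2. *The multiplier $0$ is regular, and $\mu_{\max}$ is not.*
3. *The regular multipliers form an open subset of $[0,\infty)$, on which $K_\mu$ is continuous.*

Call $\mu$ *low* if it is regular and $g(K_\mu)>0$. While $\mu$ is low, $K_\mu$ stays in a compact set, so stability cannot be lost. The path therefore ends either at a feasible gain or at a singular $D$. The next lemma deals with the second outcome, and also with a nearly singular $D$.

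**Lemma 3.** *Let $K\in\mathcal K_+$ be stationary for $\mu\ge0$, with $D\succeq0$. Let $\ell=\mathcal L(K;\mu)$, and let $\gamma=\lambda_{\min}(D)$ have unit eigenvector $e$. Fix any unit $f\in\mathbb R^n$ and put $K(s)=K+s\,ef^\top$ for $s\ge0$. Suppose that*
$$\gamma a^2\ell(\ell+\epsilon)\le\epsilon\tag{5}$$
*for some $\epsilon\ge0$. Then:*
1. *Whenever $K(s)\in\mathcal K_+$, we have $\mathcal J(K(s))\le\ell+\epsilon$ and $s<2\sqrt{a(\ell+\epsilon)}$.*
2. *Some $K(\bar s)$ is stable, with $g(K(\bar s))=0$ and $\mathcal J(K(\bar s))\le\ell+\epsilon$.*

### 3.2 A Two-Stage Dichotomy Search

The algorithm follows the proof: it bisects on $\mu$, then on $s$. Below, $K,\ell,\gamma$ and $K(s)$ always refer to the Riccati solution at the current left endpoint $\mu_l$.

> **Algorithm 1.** Input: the extended LQR and an accuracy $\epsilon$.
> 1. Set $[\mu_l,\mu_r]=[0,\mu_{\max}]$.
> 2. While $g(K)>\epsilon$ and (5) fails: take the midpoint of $[\mu_l,\mu_r]$. It replaces $\mu_l$ if it is low, and $\mu_r$ otherwise.
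> 3. Set $[s_l,s_r]=[0,2\sqrt{a(\ell+\epsilon)}]$.
> 4. While $g(K(s_l))>\epsilon$: take the midpoint $s$ of $[s_l,s_r]$. It replaces $s_l$ if $K(s)\in\mathcal K_+$, and $s_r$ otherwise.
> 5. Return $K(s_l)$.

We use the computational model of AL. A Riccati call returns $P_\mu$ or reports that $\mu$ is not regular. Riccati, Lyapunov and eigenvalue computations have cost cubic in the dimension.

**Theorem 2.** *Under Asm. 1, let $\epsilon\in(0,1]$, $k=a(\mathcal J_*+1)$ and $\Lambda=12k^2\|\widetilde B\|\|C_g\|$. Alg. 1 returns a stable gain $K_\epsilon$ with*
$$\mathcal J(K_\epsilon)\le\mathcal J_*+\epsilon,\qquad g(K_\epsilon)\le\epsilon.\tag{6}$$
*The first loop runs at most $1+\log_2^+(\mu_{\max}\Lambda^4/\epsilon^3)$ times, and the second at most $1+\log_2(\Lambda^2/\epsilon)$ times. Each iteration solves at most one Riccati equation, one Lyapunov equation and one eigenvalue problem.*

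This is the $O(\log(\mu_{\max}/\epsilon))$ guarantee of AL, with the problem-dependent constants made explicit. The proof is in App. B.

## 4. From Optimistic Gains to Regret

For completeness, we also recover the learning guarantee (Thm. 1 of AL). Nothing above depends on this section.

The true system is $x_{t+1}=\theta_*^\top z_t+\xi_{t+1}$, with $x_0=0$ and $\theta_*$ stabilizable. Each noise coordinate is now also conditionally $\sigma$-sub-Gaussian. The cost is $z^\top Cz$, with $C=\operatorname{diag}(Q,R)$ scaled so that $\lambda_{\min}(C)=1$, and $C_\dagger=\operatorname{diag}(C,0)$. Let $P_*$ be the true Riccati solution, and let $\kappa$ be a known upper bound on $J_*=\operatorname{Tr}P_*$.

**The learner.** As in AL, it receives $\theta_0$ with $\|\theta_0-\theta_*\|_F\le\epsilon_0$ and sets
$$h=\log(4n/\delta)+(n+d)\log(1+\kappa X^2T),\qquad \lambda=2n\sigma^2h/\epsilon_0^2.$$
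Here $X$ is any number at least $20$, which includes the choice of AL. It maintains
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \hat\theta_t=V_t^{-1}\Big(\lambda\theta_0+\sum_{s<t}z_sx_{s+1}^\top\Big),$$
$$\beta_t=\sigma\sqrt{2n\log\big(4n\det(V_t/\lambda)^{1/2}/\delta\big)}+\epsilon_0\sqrt\lambda .$$
An episode starts at time $0$ and whenever $\det V_t$ has doubled since the last start. The learner then computes a stable gain satisfying (6) for $(\hat\theta_t,V_t,\beta_t)$, and plays its $u$-block throughout the episode.

**Theorem 3.** *If $\epsilon_0\le\kappa^{-3/2}/64$ and $0\le\epsilon\le\epsilon_0^2/T$, then with probability at least $1-\delta$,*
$$\sum_{t=0}^T(z_t^\top Cz_t-J_*)\le\widetilde O\big((n+d)\sqrt n\,\kappa\|P_*\|\sqrt T\big),$$
*where $\widetilde O$ hides logarithmic factors and powers of $\sigma$.*

The bound of AL is stated for $\epsilon=0$ and has the larger factor $\kappa^{3/2}\|P_*\|^2$ in place of $\kappa\|P_*\|$. The proof is in App. C.

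## 5. Discussion

**Comparison of the arguments.** The proof of Thm. 1 uses identity (1), compactness and the implicit function theorem. It needs no existence theory for indefinite Riccati equations, no S-lemma and no convex duality theorem. For Thm. 2, one further application of (3) replaces the smoothness analysis of the dual function.

**By-products.** Feasibility, a hypothesis in Thm. 4 of AL, is here a conclusion. Alg. 1 needs no prior bound on the optimal cost, since $k$ and $\Lambda$ appear only in its analysis. Its switching threshold (5) is inverse polynomial in the problem constants, whereas that of AL is exponentially small in $n$.

**Semidefinite costs.** The main text of AL says "psd", while their standing assumption and their proofs require $Q,R\succ0$. The duality identity extends to $C_\dagger\succeq0$, over policies with bounded average $\mathbb E\|z_s\|^2$. Indeed, add $\eta\|z\|^2$ to the cost. Thm. 1 gives $\mu_\eta\le\mu_{\max}+O(\eta)$ such that $\mathcal L(\pi;\mu_\eta)\ge\mathcal J_*-O_\pi(\eta)$ for each such $\pi$. Any limit point $\bar\mu\le\mu_{\max}$ as $\eta\to0$ then satisfies $\mathcal D(\bar\mu)=\mathcal J_*$.

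## Appendix A. Proof of Strong Duality

We use Lyapunov's criterion: if $\Sigma\succ0$ and $\Sigma-F\Sigma F^\top\succ0$, then $F$ is stable.

### A.1 Proof of Lemma 1

The first inequality follows from $\Sigma_K\succeq I$. For the second, note that $\mathbb E_K\|y\|^2=\operatorname{Tr}\Sigma_K-n\le\mathbb E_K\|z\|^2$ and $w=y-\hat\theta^\top z$. Hence $\mathbb E_K\|w\|^2\le(1+\|\hat\theta\|)^2\,\mathbb E_K\|z\|^2$, while $c\,\mathbb E_K\|z\|^2\le\mathcal J(K)$.

Along any sequence in a sublevel set, $(K,\Sigma_K)$ is therefore bounded. A limit point $(K,\Sigma)$ satisfies $\Sigma\succeq I$ and $\Sigma-F_K\Sigma F_K^\top=I$. Thus $K$ is stable, and it lies in the sublevel set by continuity. ∎

### A.2 Proof of Lemma 2

**1.** By (3), $K_\mu$ is the unique minimizer of $\mathcal L(\cdot;\mu)$ among stable gains. For a general policy, the right side of (1) is nonnegative. Taking expectations and summing gives
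$$\sum_{s<S}\mathbb E\,\zeta_s^\top C_\mu\zeta_s\ge S\operatorname{Tr}P_\mu-\mathbb E\,x_S^\top P_\mu x_S .$$
Since $\mathcal J(\pi)<\infty$, the quantity $\mathbb E\|x_S\|^2$ is bounded along a subsequence. Dividing by $S$ gives $\mathcal L(\pi;\mu)\ge\operatorname{Tr}P_\mu$.

**2.** The gain $u=0$, $w=-Ax$ is stable. By Lem. 1, $\mathcal J$ thus has a minimizer $K$ among stable gains. By (3) with $\mu=0$, the gradient there is $2E\Sigma_K$, so $E=0$. Also $P\succeq cI$, so for $v\neq0$,
$$v^\top Dv\ge c\|u\|^2+c\|Bu+w\|^2>0.$$
Hence $0$ is regular.

Next, choose $z=(x,u)\ne0$ with $Ax+Bu=x$. This is possible because there are $n$ equations in $n+d$ unknowns. Take $w=0$, so that $y=x$. If $\mu_{\max}$ were regular, (1) would give
$$(v-Kx)^\top D(v-Kx)=\zeta^\top C_{\mu_{\max}}\zeta\le0 .$$
Then $v=Kx$ and $F_Kx=x$. Stability forces $x=0$, hence $v=0$, contradicting $z\ne0$.

**3.** At a stationary gain, (2) shows that the derivative of $P$ in $K$ vanishes. The derivative of $E$ in $K$ is therefore $\Delta\mapsto D\Delta$, which is invertible when $D\succ0$. The implicit function theorem gives a continuous solution of $E=0$ for nearby multipliers. Stability and $D\succ0$ are open conditions, so these multipliers are regular. ∎

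### A.3 Proof of Lemma 3

We have $0<\mathcal J(K)\le\ell$, so $1+\|K\|^2\le a\ell$ by Lem. 1. Let $K'=K(s)\in\mathcal K_+$. Under $K'$, the vector $v-Kx$ is parallel to $e$, and $\|v-Kx\|^2\le(1+\|K\|^2)\|\zeta\|^2$. Using $g(K')>0$, then (3), Lem. 1 and (5),
$$\mathcal J(K')\le\mathcal L(K';\mu)=\ell+\gamma\,\mathbb E_{K'}\|v-Kx\|^2\le\ell+\gamma a^2\ell\,\mathcal J(K')\le\ell+\frac{\epsilon}{\ell+\epsilon}\mathcal J(K').$$
Rearranging gives $\mathcal J(K')\le\ell+\epsilon$. By Lem. 1, $s\le\|K\|_F+\|K'\|_F<2\sqrt{a(\ell+\epsilon)}$.

Let $\bar s=\sup\{s:K(s)\in\mathcal K_+\}$, which is finite. By the compactness in Lem. 1, $K(\bar s)$ is stable, with $\mathcal J\le\ell+\epsilon$ and $g\ge0$. Since $\mathcal K_+$ is open, $K(\bar s)\notin\mathcal K_+$. Hence $g(K(\bar s))=0$. ∎

### A.4 Proof of Theorem 1

By Lem. 2, $\tilde\mu$ exists and lies in $(0,\mu_{\max}]$, and the low multipliers form an open subset of $[0,\infty)$. Let $\mu_*\le\tilde\mu$ be the smallest multiplier that is not low. If $\mu_*=0$, the unconstrained minimizer $K_0$ is feasible, and all claims hold with $K^\circ=K_0$.

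Otherwise, every $\mu<\mu_*$ satisfies
$$\mathcal J(K_\mu)\le\mathcal D(\mu)\le\mathcal J(K_0)+\mu_{\max}g(K_0).$$
By Lem. 1, $K_{\mu_j}$ converges to a stable $K$ along some sequence $\mu_j\uparrow\mu_*$. By continuity, $K$ is stationary for $\mu_*$, with $D\succeq0$, $g(K)\ge0$ and $\ell:=\mathcal L(K;\mu_*)=\lim_j\mathcal D(\mu_j)$.

If $g(K)=0$, set $K^\circ=K$. If $g(K)>0$, then $D$ is singular, since $\mu_*$ is not low. Lem. 3 then applies with $\epsilon=0$, and we set $K^\circ=K(\bar s)$. Either way, $g(K^\circ)=0$ and
$$\mathcal J_*\le\mathcal J(K^\circ)\le\ell\le\sup_{\mu\in\mathcal M}\mathcal D(\mu)\le\mathcal J_*,$$
so equality holds throughout. Finally, (3) and $D\succeq0$ show that $\ell$ is the minimum of $\mathcal L(\cdot;\mu_*)$ over stable gains. ∎

## Appendix B. Proof of the Complexity Bound

Both loops stop because a gain that violates the constraint by $\epsilon$ lies well inside $\mathcal K_+$.

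**Lemma 4.** *Let $\epsilon\in(0,1]$, and let $K$ be stable with $\mathcal J(K)\le\mathcal J_*+1$ and $g(K)>\epsilon$. If $\|K'-K\|_F\le\epsilon/\Lambda$, then $K'\in\mathcal K_+$.*

*Proof.* Write $F,L,\Sigma$ for the matrices of $K$, and use primes for $K'$. Put $t=\|K'-K\|_F$ and $\eta=3k\|\widetilde B\|t$. Since $k,\|\widetilde B\|,\|C_g\|\ge1$, we have $\eta\le1/4$. By Lem. 1, $\operatorname{Tr}(L\Sigma L^\top)\le k$ and $F\Sigma F^\top\preceq\Sigma\preceq kI$. Expanding $F'=F+\widetilde B(K'-K)$ gives $\|F'\Sigma F'^\top-F\Sigma F^\top\|\le\eta$, so
$$(1-\eta)I\preceq\Sigma-F'\Sigma F'^\top\preceq(1+\eta)I.$$
Thus $K'$ is stable, and summing the Lyapunov series gives $(1-\eta)\Sigma'\preceq\Sigma\preceq(1+\eta)\Sigma'$. In particular, $\Sigma'\preceq2\Sigma$ and $\pm(\Sigma'-\Sigma)\preceq2\eta\Sigma$. Now
$$g(K')-g(K)=\operatorname{Tr}\big[C_g(L'\Sigma'L'^\top-L\Sigma'L^\top)\big]+\operatorname{Tr}\big[C_gL(\Sigma'-\Sigma)L^\top\big].$$
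Its absolute value is at most $\|C_g\|\big(2k(2t+t^2)+2\eta k\big)\le\Lambda t\le\epsilon$. ∎

*Proof of Theorem 2.* If $g(K_0)\le0$, the algorithm returns the optimal gain $K_0$. Assume that $0$ is low. Then $\mu_*>0$ and $g(K^\circ)=0$, with $\mu_*$ and $K^\circ$ as in App. A.4.

**Step 1 (accuracy).** The endpoint $\mu_l$ is always low, so $\mathcal J(K)\le\ell\le\mathcal J_*$. If the first loop ends with $g(K)\le\epsilon$, then $K$ is returned and satisfies (6). Otherwise (5) holds. The second loop keeps $K(s_l)\in\mathcal K_+$, so $\mathcal J(K(s_l))\le\mathcal J_*+\epsilon$ by Lem. 3. Its stopping rule then gives (6).

**Step 2 (first loop).** By (3), $\Sigma_{K^\circ}\succeq I$ and (4),
$$\gamma\|K^\circ-K\|_F^2\le\mathcal J_*-\mathcal L(K;\mu_l)\le\mathcal L(K;\mu_*)-\mathcal L(K;\mu_l)=(\mu_*-\mu_l)\,g(K).$$
While the loop continues, three bounds hold:

- $\gamma>\epsilon/k^2$, because (5) fails;
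- $\|K^\circ-K\|_F>\epsilon/\Lambda$, by Lem. 4;
- $0<g(K)\le k\|C_g\|$, by Lem. 1.

Also $\mu_r\ge\mu_*$, because $\mu_r$ is never low. Therefore
$$\mu_r-\mu_l>\frac{\epsilon^3}{k^3\|C_g\|\Lambda^2}\ge\frac{\epsilon^3}{\Lambda^4}.$$
The interval starts with length $\mu_{\max}$ and halves at each iteration, which gives the first count.

**Step 3 (second loop).** Initially $K(s_r)\notin\mathcal K_+$ by Lem. 3, and the updates preserve this. While the loop continues, Lem. 4 gives $s_r-s_l>\epsilon/\Lambda$. The initial length is at most $2\sqrt k\le\Lambda$, which gives the second count. ∎

## Appendix C. Proof of the Regret Bound

We keep three ideas of AL: the comparison policy that proves optimism, a lower bound on episode lengths, and the use of the noise to excite every direction of the gain. The shortcut is to compare true and optimistic costs in steady state, where the relaxed constraint applies directly.

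Put $p=\|P_*\|$. Since $P_*\succeq I$, we have $1\le p\le\kappa$ and $n\le\kappa$. Also $\sigma\ge1$. For a gain $K$ with blocks $K^u,K^w$, let $U=\binom{I}{K^u}$, and let $\Phi=\theta_*^\top U$ be the true closed loop. When $\Phi$ is stable, let $\Pi=\Phi^\top\Pi\Phi+U^\top CU$. Formula (2), applied to the true system, gives $\Pi\succeq P_*$.

### C.1 A Single Gain

**Lemma 5.** *Let $\epsilon_0,\epsilon$ be as in Thm. 3, and suppose that*
$$\|V^{1/2}(\hat\theta-\theta_*)\|_F\le\beta,\qquad \beta^2V^{-1}\preceq4\epsilon_0^2I.\tag{7}$$
*If a stable gain $K$ satisfies (6), then $\Phi$ is stable, $\|\Pi\|\le2p$, $\operatorname{Tr}\Pi\le2\kappa$, and*
$$\operatorname{Tr}\Pi-J_*\le17p\kappa\big(\beta\|V^{-1/2}U\|_F+\sqrt\epsilon\big).$$

*Proof.* The true optimal control, paired with $w=(\theta_*-\hat\theta)^\top z$, is feasible and costs $J_*$. So $\mathcal J(K)\le J_*+\epsilon$, and $\Sigma=\Sigma_K$ satisfies $\operatorname{Tr}\Sigma\le\operatorname{Tr}(U\Sigma U^\top)\le2\kappa$.

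We have $\Phi-F_K=(\theta_*-\hat\theta)^\top U-K^w$. Bounding the first term by (7) and the second by $g(K)\le\epsilon$,
$$r:=\|(\Phi-F_K)\Sigma^{1/2}\|_F\le2\beta\|V^{-1/2}U\Sigma^{1/2}\|_F+\sqrt\epsilon\le7\epsilon_0\sqrt\kappa.\tag{8}$$
Hence $Z=\Phi\Sigma\Phi^\top-F_K\Sigma F_K^\top$ has trace norm at most $r(2\sqrt{2\kappa}+r)\le3r\sqrt\kappa\le1/3$. Since $\Sigma-\Phi\Sigma\Phi^\top=I-Z\succ0$, the matrix $\Phi$ is stable. Multiplying this identity by $\Pi$ and taking traces,
$$\operatorname{Tr}\Pi=\mathcal J(K)+\operatorname{Tr}(\Pi Z)\le J_*+\epsilon+3r\sqrt\kappa\,\|\Pi\|.\tag{9}$$
As $\Pi\succeq P_*$, we get $\|\Pi\|\le p+\operatorname{Tr}(\Pi-P_*)\le p+\epsilon+\|\Pi\|/3$. Thus $\|\Pi\|\le2p$, and (9) gives $\operatorname{Tr}\Pi\le2\kappa$. For the last claim, insert the first bound of (8) in (9) and use $\|\Sigma\|\le2\kappa$. ∎

### C.2 Proof of Theorem 3

We analyze an auxiliary learner, driven by the same noise, which plays the true optimal gain in any episode at whose start (7) fails. All its gains are stabilizing, with $\|\Pi\|\le2p$ and $\operatorname{Tr}\Pi\le2\kappa$. We show that (7) never fails on the events below, so the two learners coincide there. A subscript $t$ on $U,\Phi,\Pi$ refers to the gain played at time $t$, and $\mathbb E_t$ is the conditional expectation at that time.

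**Step 1 (noise).** By Hölder's inequality, $b^\top\xi_t$ is conditionally $\sigma\sqrt n\|b\|$-sub-Gaussian. For $0\le s<t\le T+1$, let
$$\chi_{s,t}=\sum_{j=s+1}^tU_s\Phi_s^{t-j}\xi_j.$$
Given the past at time $s$, its coordinates are sub-Gaussian, with variance proxies summing to at most $n\sigma^2\sum_{j\ge0}\|U_s\Phi_s^j\|_F^2\le2n\sigma^2\kappa$. A union bound over coordinates and pairs shows that, with probability at least $1-\delta/4$, all these vectors satisfy
$$\|\chi_{s,t}\|^2\le\rho^2:=4n\sigma^2\kappa\log\big(8(n+d)(T+2)^2/\delta\big).$$
The logarithm is at most $h$, so $\lambda\ge2048\kappa^2\rho^2$.

**Step 2 (sequential stability).** We show by induction that every episode starts with $\|x_s\|\le2\rho$. This holds at $s=0$. Suppose an episode starts in this way and lasts $\tau$ steps. For $0\le j\le\tau$, with $\chi_{s,s}=0$,
$$U_sx_{s+j}=U_s\Phi_s^jx_s+\chi_{s,s+j},\qquad \sum_{j\ge0}\|U_s\Phi_s^jx_s\|^2\le x_s^\top\Pi_sx_s\le8p\rho^2.\tag{10}$$
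If the episode ends by the doubling rule, then
$$\lambda\log2\le\sum_{j<\tau}\|z_{s+j}\|^2\le(16p+2\tau)\rho^2,$$
so $\tau\ge16\kappa^2$. Since $\Phi_s^\top\Pi_s\Phi_s\preceq(1-\frac1{2p})\Pi_s$,
$$\|\Phi_s^\tau x_s\|^2\le8p\rho^2e^{-\tau/(2p)}\le16p^2\rho^2/\tau\le\rho^2.$$
Thus $\|x_{s+\tau}\|\le2\rho$, which completes the induction. By (10), for all $t\le T$,
$$\max\big(\|z_t\|^2,\|U_tx_{t+1}\|^2\big)\le16p\rho^2\le\lambda/(128\kappa).\tag{11}$$
Consequently $V_t\preceq(1+T)\lambda I$ and $\beta_t\le2\epsilon_0\sqrt\lambda=2\sigma\sqrt{2nh}$. This gives the second half of (7). It also shows that the number $m$ of switches satisfies
$$m\le\min\{(n+d)\log_2(1+T),\ T/(16\kappa^2)\}.\tag{12}$$

For the first half of (7), we use Thm. 1 of Abbasi-Yadkori et al. (2011). For adapted $z_s$ and a conditionally $\sigma$-sub-Gaussian coordinate $\xi_{s+1,i}$, it states that with probability at least $1-\delta'$, for all $t$,
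$$\Big\|V_t^{-1/2}\sum_{s<t}z_s\xi_{s+1,i}\Big\|^2\le2\sigma^2\log\big(\det(V_t/\lambda)^{1/2}/\delta'\big).$$
Apply it to each coordinate with $\delta'=\delta/(4n)$. Since $\hat\theta_t-\theta_*=V_t^{-1}\big(\lambda(\theta_0-\theta_*)+\sum_{s<t}z_s\xi_{s+1}^\top\big)$, the first half of (7) holds at all times with probability at least $1-\delta/4$.

**Step 3 (cumulative uncertainty).** Let $s$ be the start of the episode containing $t$, and put
$$M_t=V_s^{-1/2}U_t,\qquad \omega_t=\|M_t\|_F^2,\qquad b_t=M_t\Phi_tx_t,\qquad q_t=\|M_tx_{t+1}\|^2.$$
By (11), $q_t\le1$ and $\|b_t\|^2\le2p\|x_t\|^2/\lambda\le1$. Within an episode,
$$\sum_{j=s}^{t-1}\|V_s^{-1/2}z_j\|^2\le\det V_t/\det V_s-1<1.$$
This covers all but the last two $q_t$ of the episode, so $\sum_{t\le T}q_t\le3(m+1)$.

Now $q_t=\|b_t+M_t\xi_{t+1}\|^2$, so $\mathbb E_tq_t=\|b_t\|^2+\omega_t$. We have $\mathbb E_t\|\xi_{t+1}\|^4\le16n^2\sigma^4$ and $\omega_t\le2\kappa/\lambda$. Hence, on $\{\|b_t\|\le1\}$,
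$$\mathbb E_tq_t^2\le8\|b_t\|^4+128n^2\sigma^4\omega_t^2\le8\sigma^2\,\mathbb E_tq_t.$$
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then gives $\mathbb E_te^{-q_t/(8\sigma^2)}\le e^{-\omega_t/(16\sigma^2)}$. So
$$\exp\Big(\sum_{j<t}\mathbf 1\{\|b_j\|\le1\}\,\frac{\omega_j-2q_j}{16\sigma^2}\Big)$$
is a supermartingale. By Markov's inequality, outside a further event of probability $\delta/4$,
$$\sum_{t\le T}\omega_t\le6(m+1)+16\sigma^2\log(4/\delta)=\widetilde O(n+d).$$

**Step 4 (regret).** The Lyapunov equation for $\Pi_t$ gives
$$z_t^\top Cz_t-J_*=(\operatorname{Tr}\Pi_t-J_*)+(x_t^\top\Pi_tx_t-x_{t+1}^\top\Pi_tx_{t+1})+Y_{t+1},$$
where $Y_{t+1}=2\xi_{t+1}^\top\Pi_t\Phi_tx_t+\xi_{t+1}^\top\Pi_t\xi_{t+1}-\operatorname{Tr}\Pi_t$ is a martingale difference. We sum each term over $t\le T$.

*First term.* By Lem. 5, Cauchy–Schwarz and Step 3, the sum is at most
$$17p\kappa\Big(2\sigma\sqrt{2nh}\,\sqrt{(T+1)\textstyle\sum_t\omega_t}+(T+1)\sqrt\epsilon\Big)=\widetilde O\big(p\kappa(n+d)\sqrt{nT}\big).$$

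*Second term.* It telescopes within episodes, so by (10) the sum is at most $8p\rho^2m$. Bounding $m$ by the geometric mean of the two quantities in (12) gives $\widetilde O\big(pn\sqrt{(n+d)T}\big)$.

*Third term.* Stop the martingale when $\|x_t\|$ first exceeds $4\rho\sqrt p$. By (11), this does not happen on our event. Since $\|\Pi_t\Phi_tx_t\|\le2p\|x_t\|$, the linear part of each stopped increment is conditionally sub-Gaussian with constant $16\sigma\sqrt n\,p^{3/2}\rho=\widetilde O(np\kappa)$. The quadratic part is conditionally sub-exponential with norm $O(np\sigma^2)$, because $0\le\xi^\top\Pi_t\xi\le2p\|\xi\|^2$. The Azuma–Hoeffding and Bernstein inequalities bound the sum by $\widetilde O(np\kappa\sqrt T)$ with probability at least $1-\delta/4$.

Adding the three bounds and the four failure probabilities proves Thm. 3. ∎
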